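\documentclass[aps,prd]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}
\title{Exact image relations for the BC Calogero--Sutherland model\\
at special impurity strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the mirror of the BC Calogero--Sutherland model can be traded
exactly for a point charge inserted in the ground state of the translation
invariant model on a ring. For the law of each individual particle this is
possible at every coupling $\lambda>0$ and every particle number, provided
that the impurity strengths are tuned and the coupling is changed. When both
topological charges belong to $\{\pm1/2\}$, the ring has coupling
$\lambda/2$. When both equal $1/(2\lambda)$, it has coupling $2\lambda$, and
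the replicated partition function becomes a two--point function of the
homogeneous ring. For $\lambda>1/2$ a third identity relates a ring at
coupling $2\lambda$ to an equal mixture of two BC models. These results
extend to a continuum of Dyson indices the Gaudin--Dyson--Mehta relations
between the circular orthogonal and symplectic ensembles and the classical
groups. They cover all six superconducting symmetry classes.
\end{abstract}
\maketitle

\section{Introduction}
\label{s1}

The squared ground--state wave function of the Calogero--Sutherland model
(CSM) on a ring, the A--CSM, is the circular ensemble whose Dyson index
$\beta$ is twice the coupling constant \cite{Sut}. In the BC--CSM \cite{OP}
the particles move between two mirrors, interact with all the images, and
feel an impurity potential at each mirror. Its ground state gives the Jacobi
ensemble. Nishigaki, Gangardt and Kamenev \cite{NGK} computed the Friedel
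oscillations near a mirror by the replica method. They observed that the
BC density and the A--type pair correlation are built from the same
amplitudes, and explained this by the method of images of conformal field
theory. They also noticed that their asymptotic formula is exact for free
fermions with topological charge $\nu=\pm1/2$.

The conformal argument applies only far from the mirror. One may ask whether
there is a relation between the two models that holds at all distances and
for a finite number of particles. Such a relation should change the coupling.
Indeed, according to Ref.~\cite{NGK} the $l$--th harmonic decays as
$\theta^{-l^2/\lambda}$ near a mirror at coupling $\lambda$, and as
$\theta^{-2l^2/\kappa}$ on a ring at coupling $\kappa$. The exponents agree
if $\kappa=2\lambda$. The even harmonics of the mirror can also be matched by
a ring of twice the density with $\kappa=\lambda/2$.

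At $\lambda=1$ relations of this kind are classical. The work of Gaudin,
Dyson and Mehta \cite{Gau,Dys,MD,Meh} expresses the gap probabilities of the
circular orthogonal and symplectic ensembles (COE and CSE) through the even
and odd parts of the sine kernel, that is, through free fermions next to a
mirror. Finite--size forms and extensions are given in
Refs.~\cite{FR1,For06,BF,Log}. They rely on the determinants and Pfaffians
available at $\beta=1,2,4$. Outside these values one has Forrester's
decimation between $\beta=2/(r+1)$ and $\beta=2(r+1)$ \cite{For09}, the
dualities $\beta\leftrightarrow4/\beta$ \cite{For25}, and an analytic
continuation from Jacobi to circular Jacobi weights at fixed $\beta$
\cite{FRa}. The diffusions that count particles in the two thermodynamic
limits are also known to resemble each other \cite{Hol,LV}. We know of no
earlier equality in law between ensembles at $\beta$ and $2\beta$ for
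general $\beta$.

In this paper we prove three such equalities, each for any number of
particles. If the topological charges of both mirrors belong to
$\{\pm1/2\}$, every BC particle has the law of a specified particle on a
ring at coupling $\lambda/2$ with one inserted charge. Thus the values
$\nu=\pm1/2$ remain special in the interacting system. If both topological
charges are $1/(2\lambda)$, the same is true with a ring at coupling
$2\lambda$. For two or more particles this is the only case in which the two
models match with equal particle numbers and labels. Finally, for
$\lambda>1/2$, the one--particle laws of another ring at coupling $2\lambda$
are the averages of those of two BC models with $\nu=\pm1/(2\lambda)$. At
$\lambda=1$ the first and third identities are the classical COE and CSE
relations. The identities concern one particle at a time. Equivalently, they
concern the full distribution of the number of particles between a mirror and
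a given point.

The proofs compare the differential equations obeyed by averaged
characteristic polynomials. These are equations of
Belavin--Polyakov--Zamolodchikov type \cite{BPZ}, equivalent to known
Fuchsian systems for Selberg correlation integrals \cite{For93,FR2}. The idea
that a double covering multiplies the coupling by two comes from conformal
field theory. It appears in the relations between sphere and torus conformal
blocks \cite{FLNO,Pog,HJS}, whose classical counterparts are the quadratic
transformations of Painlev\'e VI \cite{Kit}. Our task is to find
transformations for which both sides are positive ensembles, and to show that
they respect the ordering of the particles.

Section \ref{s2} introduces the ensembles, and section \ref{s3} their
differential equations. The coupling is halved in section \ref{s4} and
doubled in section \ref{s5}. Section \ref{s6} treats the mixture.
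Consequences, including the thermodynamic limit, are collected in section
\ref{s7}. Three appendices contain the integrations by parts and the
evaluation of constants.

\section{Mirror and Ring Ensembles}
\label{s2}

We consider ordered particles in $(0,\pi)$, labelled from left to right, with
joint densities proportional to
\begin{align}
\BC_N(\lambda;\lambda_1,\lambda_2):\quad&
\prod_{i=1}^N\sin^{2\lambda_1}\frac{\theta_i}{2}\,
\cos^{2\lambda_2}\frac{\theta_i}{2}\,
\prod_{i<j}|\cos\theta_i-\cos\theta_j|^{2\lambda},\\
\A_M(\kappa;a):\quad&
\prod_{i=1}^M\sin^{a}\phi_i\,\prod_{i<j}|\sin(\phi_i-\phi_j)|^{2\kappa}.
\end{align}
Here $\lambda,\kappa>0$, $\lambda_1,\lambda_2>-1/2$ and $a>-1$. The first
is the BC--CSM ground state. The topological charge of its left mirror is
$\nu=(2\lambda_1+1)/(2\lambda)-1$, and that of the right mirror is defined
likewise from $\lambda_2$. The second is the A--CSM ground state on a ring of
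length $\pi$, weighted by a point charge at the origin. The points
$\e^{2i\phi_j}$ form the circular Jacobi ensemble with $\beta=2\kappa$.

The correspondences to be proved are listed below, with
$\epsilon,\epsilon'\in\{0,1\}$. The last column shows the superconducting
classes \cite{AZ} that they contain, in the notation of Ref.~\cite{NGK}.
\begin{equation}
\begin{array}{|l|l|c|l|}\hline
(2\lambda_1,2\lambda_2)&\mbox{ring}&\mbox{partner of }\theta_k&
\mbox{classes}\\ \hline
(\lambda-1+2\epsilon\lambda,\ \lambda-1+2\epsilon'\lambda)&
\A_{2N-1+\epsilon+\epsilon'}(\lambda/2;\lambda-1)&\phi_{2k-1+\epsilon}&
\mathrm{D,\ B,\ C,\ DIII}_{e,o}\\
(2\lambda,2\lambda)&\A_N(2\lambda;2\lambda)&\phi_k&\mathrm{CI,\ C}\\
\mbox{mixture of }(2\lambda-2,2\lambda),\ (2\lambda,2\lambda-2)&
\A_N(2\lambda;2\lambda-2)&\phi_k&\mathrm{B}\\ \hline
\end{array}
\end{equation}

Throughout, $0<\theta<\pi$ and
\[
x=\cos\theta,\qquad S=\sin\theta,\qquad X=\cot\theta,\qquad
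\alpha=\lambda_1+\tfrac12,\qquad\alpha'=\lambda_2+\tfrac12 .
\]
The symbol $\int_p$ denotes $1/n!$ times the integral over all unordered
configurations of $n$ angles in $(0,\pi)$ of which exactly $p$ are smaller
than $\theta$. With $y_j=\cos\theta_j$, put
\begin{align}
J_p(\theta)&=\int_p\prod_{j=1}^n dy_j\,(1-y_j)^{\alpha-1}(1+y_j)^{\alpha'-1}
|x-y_j|^{\gamma}\prod_{i<j}|y_i-y_j|^{2\lambda},\label{J}\\
R^{a,b}_p(\theta)&=\int_p\prod_{j=1}^n d\phi_j\,\sin^a\phi_j\,
|\sin(\phi_j-\theta)|^{b}\prod_{i<j}|\sin(\phi_i-\phi_j)|^{2\kappa}.\label{R}
\end{align}
The probability densities of $\theta_k$ and $\phi_k$ are
\begin{equation}
f^{\BC}_k\propto\sin^{2\lambda_1}\frac\theta2\cos^{2\lambda_2}\frac\theta2\;
J_{k-1}\Big|_{n=N-1,\ \gamma=2\lambda},\qquad
f^{\A}_k\propto S^a R^{a,2\kappa}_{k-1}\Big|_{n=M-1}.
\label{marg}
\end{equation}

Assume that $\gamma>0$, and that $a,b>-1$ are not both negative. Map each of
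the two subintervals affinely onto $[0,1]$. Dominated convergence then gives,
as $\theta\to0$,
\begin{equation}
J_p\asymp\theta^{2p(\alpha+\gamma)+2\lambda p(p-1)},\qquad
R^{a,b}_p\asymp\theta^{\sigma_p},\qquad
\sigma_p=p(a+b+1)+\kappa p(p-1),
\label{orders}
\end{equation}
where $\asymp$ means that the ratio has a finite positive limit. In
particular,
\begin{equation}
f^{\BC}_k\asymp\theta^{2\alpha k+2\lambda k(k-1)-1},\qquad
f^{\A}_k\asymp\theta^{(a+1)k+\kappa k(k-1)-1}.
\label{forders}
\end{equation}
The behavior at $\theta=\pi$ follows by reflection, which exchanges
$p\leftrightarrow n-p$ and $\alpha\leftrightarrow\alpha'$.

The exponents $\sigma_p$ increase strictly with $p$. In a linear combination
of the $R_p^{a,b}$, the smallest index present therefore fixes the order of
vanishing at $0$, and the largest fixes the order at $\pi$. This gives a way
to recognize a single particle.

\begin{lemma}\label{L1}
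For $a,b>-1$ not both negative, $R^{a,b}_0,\ldots,R^{a,b}_n$ are linearly
independent. A linear combination of them that is $O(\theta^{\sigma_p})$ at
$0$ and $O((\pi-\theta)^{\sigma_{n-p}})$ at $\pi$ is a multiple of
$R^{a,b}_p$.
\end{lemma}

\section{Averaged Characteristic Polynomials}
\label{s3}

Let $\gamma>0$, $a>0$ and $b>-1$. We write $\av{\cdots}$ for an insertion in
the integral (\ref{J}) with $\gamma$ lowered to $\gamma-1$, or in the
integral (\ref{R}) with $a$ lowered to $a-1$. These averages are not
normalized. Define
\begin{equation}
\Psi_p(u,\theta)=\av{\textstyle\prod_j(u-y_j)},\qquad
\Phi_p(v,\theta)=\av{\textstyle\prod_j\sin(v-\phi_j)} .
\end{equation}
The integrals of the previous section are special values:
\begin{equation}
\Psi_p(x,\theta)=(-1)^pJ_p,\qquad
\Phi_p(0,\theta)=(-1)^nR_p^{a,b},\qquad
\Phi_p(\theta,\theta)=(-1)^{n-p}R_p^{a-1,b+1}.
\label{special}
\end{equation}
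Set $c=\gamma-1$, $s=\alpha+\alpha'$, $g=a+b$ and
$\ell(u)=\alpha'(1-u)-\alpha(1+u)$. Integration by parts (Appendix
\ref{app1}) shows that, for every $p$,
\begin{align}
-S\,\Psi_\theta&=(u-x)\Big[\lambda(1-u^2)\Psi_{uu}+\ell(u)\Psi_u
+n\big(s+c+\lambda(n-1)\big)\Psi\Big]+c(1-u^2)\Psi_u,\label{pdeBC}\\
\big[\cot(v-\theta)-\cot v\big]\Phi_\theta&=\kappa\Phi_{vv}
+\big[a\cot v+b\cot(v-\theta)\big]\Phi_v+n(\kappa n+g)\Phi .\label{pdeA}
\end{align}
The subscripts $\theta,u,v$ denote derivatives.

As a function of $v$, $\Phi_p$ belongs to the space $V_n$ of homogeneous
polynomials of degree $n$ in $\cos v$ and $\sin v$. We identify $V_n$ with
the polynomials of degree at most $n$ in $\xi=\cot v$ by writing
$\Phi=\sin^n\!v\;\chi(\xi)$. The coefficient of $\xi^n$ is then $\Phi(0)$.
The operators $B=\partial_v$ and
$K=\sin^2\!v\,[\kappa(\partial_v^2+n^2)+g(\cot v\,\partial_v+n)]$ become
\begin{equation}
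B=n\xi-(1+\xi^2)\partial_\xi,\qquad
K=\kappa\big[(1+\xi^2)\partial_\xi^2-2(n-1)\xi\partial_\xi+n(n-1)\big]
+g(n-\xi\partial_\xi).
\label{BK}
\end{equation}
Since $\cot(v-\theta)-\cot v=(1+\xi^2)/(X-\xi)$, Eq.~(\ref{pdeA}) is
equivalent to
\begin{equation}
\chi_\theta=\big(XK-\xi K+bB\big)\chi .
\label{odeA}
\end{equation}
Each of $K$, $\xi K$ and $B$ preserves the polynomials of degree at most $n$.
So Eq.~(\ref{odeA}) is a linear system of $n+1$ ordinary differential
equations. By Lemma \ref{L1} and Eq.~(\ref{special}) we already have $n+1$
independent solutions.

\begin{lemma}\label{L2}
For $a>0$ and $b>-1$, every $V_n$--valued solution of Eq.~(\ref{pdeA}) is a
linear combination of $\Phi_0,\ldots,\Phi_n$ with constant coefficients.
\end{lemma}

\section{Halving the Coupling}
\label{s4}

Consider Eq.~(\ref{pdeA}) for $m$ particles with $a=b+1$. We measure the
angle from the midpoint of the two charges, $v=w+\theta/2$, and put
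$u=\cos2w$. Multiplication by $2\sin v\sin(v-\theta)=x-u$ gives
\begin{equation}
2S\,\Phi_\theta=(x-u)\big[\kappa\Phi_{ww}+m(\kappa m+g)\Phi\big]
+g\sin2w\,\Phi_w ,
\label{mid}
\end{equation}
where the $\theta$--derivative is now taken at fixed $w$.

On the mirror side take $\alpha=\lambda(\frac12+\epsilon)$ and
$\alpha'=\lambda(\frac12+\epsilon')$ with $\epsilon,\epsilon'\in\{0,1\}$. Let
$e=\epsilon+\epsilon'$ and $h(w)=\sin^\epsilon\!w\,\cos^{\epsilon'}\!w$. Then
\begin{equation}
h''=-e^2h,\qquad \sin2w\,\frac{h'}{h}=\epsilon(1+u)-\epsilon'(1-u).
\label{hid}
\end{equation}
For $F=h(w)\Psi_p(\cos2w,\theta)$ these identities give
$h[\lambda(1-u^2)\Psi_{uu}+\ell\Psi_u]=\frac\lambda4(F_{ww}+e^2F)$. The
singularities at the mirrors have disappeared. With $m=2n+e$,
Eq.~(\ref{pdeBC}) becomes
\begin{equation}
2S\,F_\theta=(x-u)\Big[\frac\lambda2F_{ww}
+m\Big(\frac\lambda2m+c\Big)F\Big]+c\sin2w\,F_w
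-c\big[\epsilon(1+x)-\epsilon'(1-x)\big]F .
\end{equation}
By Eq.~(\ref{hid}) the last square bracket is
$2S\,\partial_\theta\log h(\theta/2)$. Hence
\begin{equation}
h(\theta/2)^{c}\,h(w)\,\Psi_p(\cos2w,\theta)
\label{unfold}
\end{equation}
is a $V_m$--valued solution of Eq.~(\ref{mid}) with $\kappa=\lambda/2$ and
$g=c$.

Now choose $n=N-1$, $p=k-1$ and $\gamma=2\lambda$, so that $a=\lambda$ and
$b=\lambda-1$. Expand (\ref{unfold}) by Lemma \ref{L2} and set $w=\theta/2$.
By Eq.~(\ref{special}), $h(\theta/2)^{2\lambda}J_{k-1}$ is a linear
combination of the $m$--fold integrals $R^{\lambda-1,\lambda}_{p'}$. After
multiplication by $S^{\lambda-1}$, Eq.~(\ref{marg}) shows that $f_k^{\BC}$
is a linear combination of the densities $f^{\A}_r$ of
$\A_{m+1}(\lambda/2;\lambda-1)$.

It remains to compare the exponents (\ref{forders}). At $\theta=0$ they are
$\lambda k(2k-1+2\epsilon)-1$ and $\frac12\lambda r(r+1)-1$, which agree for
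$r=2k-1+\epsilon$. For the same $r$ we have
$m+2-r=2(N+1-k)-1+\epsilon'$, so they agree at $\theta=\pi$ as well. By
Lemma \ref{L1} the two densities are proportional. Both have integral one,
and we have proved the first identity.

\begin{theorem}\label{T1}
Let $\lambda>0$, $1\le k\le N$ and $\epsilon,\epsilon'\in\{0,1\}$. Put
$2\lambda_1=\lambda-1+2\epsilon\lambda$ and
$2\lambda_2=\lambda-1+2\epsilon'\lambda$, so that the topological charges are
$\epsilon-\frac12$ and $\epsilon'-\frac12$. Then $\theta_k$ in
$\BC_N(\lambda;\lambda_1,\lambda_2)$ has the same law as
$\phi_{2k-1+\epsilon}$ in
$\A_{2N-1+\epsilon+\epsilon'}(\lambda/2;\lambda-1)$.
\end{theorem}

\section{Doubling the Coupling}
\label{s5}

In this section $\gamma>0$ is arbitrary and
\begin{equation}
\alpha=\alpha'=\lambda+\tfrac12,\qquad
\kappa=2\lambda,\qquad a=\gamma,\qquad b=\gamma+2\lambda .
\label{par}
\end{equation}
We shall bring both differential equations to the same tridiagonal form.

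On the mirror side we expand about the moving point,
$\psi(z,\theta)=\Psi_p(x+zS,\theta)=\sum_j\psi_j(\theta)z^j$. With
$Q=1-2Xz-z^2$, Eq.~(\ref{pdeBC}) reads
\[
-\psi_\theta=(1-Xz+cQ)\psi_z+z\Big[\lambda Q\psi_{zz}-s(X+z)\psi_z
+n\big(s+c+\lambda(n-1)\big)\psi\Big].
\]
Since $s=2\lambda+1$, this is $\psi_\theta=(XD-T)\psi$, where
\begin{equation}
Dz^j=2j(\gamma+\lambda j)\,z^j,\qquad
Tz^j=j\big(\gamma+\lambda(j-1)\big)z^{j-1}
+(n-j)\big(\gamma+\lambda(n+j+1)\big)z^{j+1}.
\label{DT}
\end{equation}

On the ring side we diagonalize $K$. Put $\eta=g/(2\kappa)$, so that
$2\eta=1+\gamma/\lambda>1$. By Eq.~(\ref{BK}), $K$ is triangular on monomials.
It has a monic eigenpolynomial $C_j$ of degree $n-j$ for each of the distinct
eigenvalues
\[
D_j=\kappa j(j+2\eta-1)=2j(\gamma+\lambda j),\qquad 0\le j\le n .
\]
Up to a constant, $C_j$ is the Gegenbauer polynomial in $i\xi$ with index
$\frac12-n-\eta$. The three--term recurrence and the differentiation formula
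for these polynomials \cite[Sec.~4.7]{Sze} are, in monic form, rational
identities in the index. They give
\begin{equation}
BC_j=jC_{j-1}-d_jC_{j+1},\qquad
\xi KC_j=D_jC_{j-1}+\kappa j\,d_jC_{j+1},\qquad
d_j=\frac{(n-j)(n+j+2\eta)(j+2\eta-1)}{(2j+2\eta)^2-1}.
\label{geg}
\end{equation}
Therefore $T'=\xi K-bB$ sends $C_j$ to
$j(a+\kappa(j-1))C_{j-1}+(b+\kappa j)d_jC_{j+1}$. For the parameters
(\ref{par}) this is
\begin{equation}
T'C_j=j\big(\gamma+2\lambda(j-1)\big)C_{j-1}
+(n-j)\big(\gamma+\lambda(n+j+1)\big)
\frac{\gamma+\lambda j}{\gamma+2\lambda j}\,C_{j+1}.
\end{equation}
Comparison with Eq.~(\ref{DT}) shows that the constant linear map
\begin{equation}
\Omega z^j=\omega_jC_j,\qquad
\omega_j=\prod_{i=0}^{j-1}\frac{\gamma+\lambda i}{\gamma+2\lambda i},
\end{equation}
satisfies $\Omega D=K\Omega$ and $\Omega T=T'\Omega$. Thus $\Omega\psi$
solves Eq.~(\ref{odeA}).

By Lemma \ref{L2}, $\Omega\psi$ is a linear combination of
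$\Phi_0,\ldots,\Phi_n$. Its coefficient of $\xi^n$ is $\psi_0=(-1)^pJ_p$. So
$J_p$ is, up to sign, the same combination of the $R^{a,b}_{p'}$. For the
parameters (\ref{par}) the two exponents in Eq.~(\ref{orders}) coincide, at
both endpoints. By Lemma \ref{L1} only $p'=p$ occurs:
\begin{equation}
R_p^{\gamma,\gamma+2\lambda}(\theta)=\mathcal C_p\,J_p(\theta),\qquad
\Phi_p\propto\sum_{j=0}^n\omega_j\,\psi_j(\theta)\,C_j ,
\label{quad}
\end{equation}
with nonzero factors independent of $\theta$. At $\gamma=2\lambda$ and
$n=N-1$, Eqs.~(\ref{marg}) and (\ref{quad}) give the first half of the next
statement. The converse is proved in Appendix \ref{app3}.

\begin{theorem}\label{T2}
Let $\lambda>0$ and $1\le k\le N$. Then $\theta_k$ in
$\BC_N(\lambda;\lambda,\lambda)$ has the same law as $\phi_k$ in
$\A_N(2\lambda;2\lambda)$. Conversely, let $N\ge2$, and suppose that
$\theta_k$ in $\BC_N(\lambda;\lambda_1,\lambda_2)$ and $\phi_k$ in
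$\A_N(\kappa;a)$ have the same law for every $k$. Then
$\lambda_1=\lambda_2=\lambda$ and $\kappa=a=2\lambda$.
\end{theorem}

Appendix \ref{app3} also shows that $\mathcal C_p$ does not depend on $p$.
Hence $R_p(\theta)J_0(\pi/2)=J_p(\theta)R_0(\pi/2)$ for $\gamma>0$, and by
analyticity for $\gamma>-1$. Take $n=N$, multiply by $\zeta^p$ and sum over
$p$. Writing $\mathcal N(\theta)$ for the number of particles in
$(0,\theta)$, we obtain the following identity between normalized averages.

\begin{theorem}\label{T3}
Let $\lambda>0$, $\gamma>-1$ and $N\ge1$. There is a constant $\mathcal C>0$,
depending only on these three parameters, such that for all $0<\theta<\pi$
and $\zeta\in\mathbb C$,
\begin{equation}
\Big\langle\zeta^{\mathcal N(\theta)}\prod_{j=1}^N
|\cos\theta-\cos\theta_j|^{\gamma}\Big\rangle_{\BC_N(\lambda;\lambda,\lambda)}
=\mathcal C\,\Big\langle\zeta^{\mathcal N(\theta)}\prod_{j=1}^N
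\sin^\gamma\!\phi_j\,|\sin(\phi_j-\theta)|^{\gamma+2\lambda}
\Big\rangle_{\A_N(2\lambda;0)} .
\label{image}
\end{equation}
\end{theorem}

At $\zeta=\e^{i\pi\gamma}$ the left side is, up to a constant, the replicated
partition function of Ref.~\cite{NGK} with real replica number $\gamma$. The
right side is a two--point function of the homogeneous ring.

\section{Generalized Mehta--Dyson Relation}
\label{s6}

Let $\lambda>1/2$. We keep the parameters (\ref{par}) and set
$\gamma=2\lambda$, $n=N-1$, $p=k-1$. Then
\begin{equation}
\eta=\frac32,\qquad\omega_j=\frac{j+1}{2^j},\qquad
d_j=\frac{(n-j)(n+j+3)}{4(j+1)} .
\label{spec}
\end{equation}
Let $\bar f_k$ be the average of the densities of $\theta_k$ in
$\BC_N(\lambda;\lambda-1,\lambda)$ and $\BC_N(\lambda;\lambda,\lambda-1)$.
These two ensembles have the same normalization constant, by reflection. Let
$f_k^{\A}$ refer to $\A_N(2\lambda;2\lambda-2)$. Equation (\ref{marg}) gives
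\begin{equation}
\bar f_k\propto S^{2\lambda}\Big[
\frac{1}{1-x}\av{\textstyle\prod_j\frac{x-y_j}{1-y_j}}
+\displaystyle\frac{1}{1+x}\av{\textstyle\prod_j\frac{x-y_j}{1+y_j}}\Big],
\qquad
f^{\A}_k\propto S^{2\lambda-2}\av{\textstyle\prod_j\frac1{\sin\phi_j}} .
\label{two}
\end{equation}
We shall express both densities through the coefficients $\psi_j$.

Put $\tau=\tan(\theta/2)$. In Appendix \ref{app2} we show that, with a common
constant $c_0$,
\begin{equation}
\av{\textstyle\prod_j\frac{x-y_j}{1-y_j}}
=c_0\displaystyle\sum_{j=0}^n\frac{(j+1)!}{(n+j+2)!}
\Big(-\frac1\tau\Big)^{j}\psi_j,\qquad
\av{\textstyle\prod_j\frac{x-y_j}{1+y_j}}
=c_0\displaystyle\sum_{j=0}^n\frac{(j+1)!}{(n+j+2)!}\,\tau^{j}\psi_j .
\label{con1}
\end{equation}
Since $1-x=S\tau$ and $1+x=S/\tau$, it follows that
\begin{equation}
\bar f_k\propto S^{2\lambda-2}\sum_{j=0}^n\frac{(j+1)!}{(n+j+2)!}\,U_j\psi_j,
\qquad U_j=\frac S2\Big[\tau^{j+1}-\Big(-\frac1\tau\Big)^{j+1}\Big].
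\label{mixsum}
\end{equation}
From $\tau-1/\tau=-2X$, $\tau+1/\tau=2/S$ and $\tau'=\tau/S$ one finds
$U_{-1}=0$, $U_0=1$ and
\begin{equation}
2XU_j=U_{j-1}-U_{j+1},\qquad 2U_j'=(j+2)U_{j-1}+jU_{j+1}.
\label{U}
\end{equation}
In particular, $U_j$ is a polynomial of degree $j$ in $X$.

For the ring, define a linear functional $\Lambda$ on $V_n$ by its values on
$E_j=\e^{i(n-2j)v}$. Appendix \ref{app2} gives
\begin{equation}
S^n\av{\textstyle\prod_j\frac1{\sin\phi_j}}\propto
\Lambda\big(\Phi_p(\,\cdot+\theta,\theta)\big),\qquad
\Lambda(E_j)=\displaystyle\frac{(-1)^j}{(\eta)_j(\eta)_{n-j}},
\label{con2}
\end{equation}
where $(\eta)_j$ is the rising factorial. With $l=n-j$, the trigonometric
form of $K$ yields
\[
KE_j=\kappa\big[(2jl+\eta n)E_j-j(l+\eta)E_{j-1}-l(j+\eta)E_{j+1}\big].
\]
Therefore
\[
\frac{\Lambda(KE_j)}{\Lambda(E_j)}
=\kappa\big[2jl+\eta n+j(j+\eta-1)+l(l+\eta-1)\big]=D_n .
\]
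Thus $\Lambda K=D_n\Lambda$, which forces $\Lambda(C_j)=0$ for $j<n$.

Regard $C_j$ as an element of $V_n$ and let
$P_j(\theta)=\Lambda(C_j(\,\cdot+\theta))$. Since $B=\partial_v$,
Eq.~(\ref{geg}) gives
\[
P_j'=jP_{j-1}-d_jP_{j+1}\quad(0\le j\le n),\qquad P_j(0)=0\quad(j<n).
\]
These conditions determine the $P_j$ up to a common factor. By
Eq.~(\ref{U}),
\[
2(S^nU_j)'=(n+j+2)S^nU_{j-1}-(n-j)S^nU_{j+1}.
\]
So the trigonometric polynomials $2^jj!\,S^nU_j/(n+j+2)!$ satisfy the same
conditions, and are proportional to the $P_j$. Now insert the second formula
of Eq.~(\ref{quad}) into Eq.~(\ref{con2}), and use $\omega_j$ from
Eq.~(\ref{spec}). The density $f_k^{\A}$ in Eq.~(\ref{two}) becomes a
constant multiple of the expression (\ref{mixsum}). Normalization gives
$f_k^{\A}=\bar f_k$.

\begin{theorem}\label{T4}
Let $\lambda>1/2$ and $1\le k\le N$. The law of $\phi_k$ in
$\A_N(2\lambda;2\lambda-2)$ is the average, with equal weights, of the laws
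of $\theta_k$ in $\BC_N(\lambda;\lambda-1,\lambda)$ and
$\BC_N(\lambda;\lambda,\lambda-1)$.
\end{theorem}

\section{Discussions}
\label{s7}

The events $\{\theta_k<\theta\}$ and $\{\mathcal N(\theta)\ge k\}$ coincide.
Theorems \ref{T1}, \ref{T2} and \ref{T4} are therefore statements about the
full counting statistics of $(0,\theta)$. For example, Theorem \ref{T1} says
that
\begin{equation}
\mathcal N_{\BC}(\theta)\ \overset{d}{=}\
\Big\lfloor\frac{\mathcal N_{\A}(\theta)+1-\epsilon}{2}\Big\rfloor .
\end{equation}
The inserted charges in Theorems \ref{T1} and \ref{T4} are $\lambda-1$ and
$2\lambda-2$. They vanish at $\lambda=1$, where the rings are the COE and the
CSE. This is why no impurity is visible in the classical relations.

Summation over $k$ gives exact identities between density profiles. The
profile of $\BC_N(\lambda;\lambda,\lambda)$, with all its Friedel
oscillations, equals that of $\A_N(2\lambda;2\lambda)$. The two BC profiles
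with $(\epsilon,\epsilon')=(0,1)$ and $(1,0)$ add up to that of
$\A_{2N}(\lambda/2;\lambda-1)$.

The identities also transfer exact solutions from one Dyson index to another.
Class CI is $\BC_N(\frac12;\frac12,\frac12)$, a Pfaffian ensemble with
$\beta=1$, and its partner has $\beta=2$. Theorem \ref{T2} and Heine's formula
give
\begin{equation}
\big\langle\zeta^{\mathcal N(\theta)}\big\rangle_{\mathrm{CI}}
=\frac{\det\big[G(\pi)+(\zeta-1)G(\theta)\big]}{\det G(\pi)},\qquad
G(\theta)_{jk}=\int_0^\theta\e^{2i(j-k)\phi}\sin\phi\,d\phi,
\quad 1\le j,k\le N .
\end{equation}
Since $0\le G(\theta)\le G(\pi)$, the number of CI levels in $(0,\theta)$ is
distributed as a sum of $N$ independent Bernoulli variables. In the same way,
the counting distributions of certain ensembles with $\beta=8$ and
$\beta=1/2$ reduce to those of Pfaffian ensembles. At $\beta=8$ these are the
BC models with $2\lambda_1,2\lambda_2\in\{3,11\}$ and the rings with $a=2$ or
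$4$. At $\beta=1/2$ they are the BC model with $\lambda_1=\lambda_2=1/4$ and
the ring with $a=-1/2$.

The three equalities in law survive the thermodynamic limit. Li and Valk\'o
\cite[Corollaries 15 and 17]{LV} proved that, for fixed $k$, $2N\theta_k$
converges in law to the $k$--th positive point $\mathsf b_k(\beta,\nu)$ of the
hard--edge process $\mathrm{Bess}_{\beta,\nu}$, with $\beta=2\lambda$. They
also proved that $2M\phi_k$ converges in law to the $k$--th positive point
$\mathsf h_k(2\kappa,a/2)$ of the Hua--Pickrell process
$\mathrm{HP}_{2\kappa,a/2}$. Hence, for every $\beta>0$, $k\ge1$ and
$\epsilon\in\{0,1\}$,
\begin{equation}
2\,\mathsf b_k\Big(\beta,\epsilon-\frac12\Big)\overset{d}{=}
\mathsf h_{2k-1+\epsilon}\Big(\frac\beta2,\frac{\beta-2}{4}\Big),\qquad
\mathsf b_k\Big(\beta,\frac1\beta\Big)\overset{d}{=}
\mathsf h_k\Big(2\beta,\frac\beta2\Big).
\end{equation}
For $\beta>1$, the law of $\mathsf h_k(2\beta,\beta/2-1)$ is the average of
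the laws of $\mathsf b_k(\beta,1/\beta)$ and $\mathsf b_k(\beta,-1/\beta)$.

The results should not be read as equalities of joint laws. In Theorem
\ref{T2}, for instance, two approaching particles repel with exponent
$2\lambda$ on one side and $4\lambda$ on the other, although each of them
separately has the same law on both sides. The converse in that theorem
assumes equal particle numbers and labels; we have not classified
correspondences with other labellings. It would be interesting to find a
probabilistic construction that explains these identities without
differential equations.

\appendix
\section{Derivation of the Differential Equations}
\label{app1}

We first take the one--body exponents large, so that no boundary terms occur.
The diagonal singularities $|y_i-y_j|^{2\lambda-1}$ and
$|\sin(\phi_i-\phi_j)|^{2\kappa-1}$ are integrable. To remove the restriction
afterwards, map the two subintervals onto $[0,1]$. The logarithmic
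$\theta$--derivative of the integrand is then bounded, locally uniformly in
$\theta$. So the integrals and their $\theta$--derivatives are holomorphic in
the one--body exponents throughout the domain of convergence, and the
equations extend to that domain.

Let $P=\prod_j(u-y_j)$. Multiply the weight by $(1-y_j^2)P/(u-y_j)$, apply
$\partial/\partial y_j$, integrate and sum over $j$. The result is
\[
0=\Big\langle\!\!\Big\langle\sum_j\frac{P}{u-y_j}\Big[\ell(y_j)
+c\,\frac{1-y_j^2}{y_j-x}
+2\lambda\sum_{i\ne j}\frac{1-y_j^2}{y_j-y_i}\Big]\Big\rangle\!\!\Big\rangle .
\]
By partial fractions the three sums are, respectively,
\[
\ell(u)P_u+nsP,\qquad
cnP+\frac{c}{u-x}\Big[(1-u^2)P_u+S^2P\sum_j\frac1{y_j-x}\Big],\qquad
\lambda(1-u^2)P_{uu}+\lambda n(n-1)P .
\]
Since $cS\av{P\sum_j(y_j-x)^{-1}}=\Psi_\theta$, this is Eq.~(\ref{pdeBC}).

For the ring let $P=\prod_j\sin(v-\phi_j)$ and $t_j=\cot(v-\phi_j)$. The same
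procedure with the multiplier $t_jP$ gives
\[
0=\Big\langle\!\!\Big\langle P\Big[n+\sum_jt_j\big((a-1)\cot\phi_j
+b\cot(\phi_j-\theta)\big)
+2\kappa\sum_{i<j}(t_i-t_j)\cot(\phi_i-\phi_j)\Big]
\Big\rangle\!\!\Big\rangle .
\]
We have $(t_i-t_j)\cot(\phi_i-\phi_j)=t_it_j+1$, so the last sum contributes
$\kappa(\Phi_{vv}+n^2\Phi)$. In the first sum use
\[
t_j\cot(\phi_j-\vartheta)
=1+\cot(v-\vartheta)\big[t_j+\cot(\phi_j-\vartheta)\big],
\qquad\vartheta=0,\theta,
\]
together with
\[
b\av{P\textstyle\sum_j\cot(\phi_j-\theta)}=-\Phi_\theta,\qquad
(a-1)\av{P\textstyle\sum_j\cot\phi_j}=\Phi_v+\Phi_\theta .
\]
The last identity comes from the multiplier $P$. Collecting terms gives
Eq.~(\ref{pdeA}).

\section{Contiguity Relations}
\label{app2}

We use the parameters of section \ref{s6}. Given three one--body functions,
let $[k,j,l]$ be the average $\av{\cdots}$ of a product in which $k$, $j$ and
$l$ of the variables carry the first, second and third function.

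Give the variables $2,\ldots,n$ a product of type $(k,j,l)$, with
$k+j+l=n-1$, and give variable $1$ a factor $V$. Multiply by the weight and
integrate the derivative with respect to variable $1$. For the choices below,
the condition $\lambda>1/2$ makes all integrals converge and all boundary
terms vanish. The term that couples variable $1$ to another variable, say
$2$, may be symmetrized in these two. We write $\simeq$ for equality after
such symmetrization, and subscripts indicate the variable.

For the mirror the three functions are $r=(x-y)/(1-y)$, $1$ and $t=x-y$, and
$V=(x-y)(1+y)$. The one--body term is
$-\gamma(1+x)+(\gamma+s-1)t-2(\alpha-1)r$. A variable carrying $f$ contributes
$\lambda(V_1f_2-V_2f_1)/(y_1-y_2)$, which for $f=r,1,t$ is, respectively,
\[
\simeq2\lambda(t_1-r_1)r_2,\qquad\simeq\lambda(2t_1-1-x),\qquad
\lambda t_1t_2 .
\]
With $\gamma=2\lambda$ and $s=2\lambda+1$ we obtain
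\[
\big(2\lambda(k+1)-1\big)[k+1,j,l]
=\lambda(2n+2-l)[k,j,l+1]-\lambda(j+2)(1+x)[k,j+1,l].
\]
Each coefficient depends only on the index that it raises. When the relation
is iterated, all $\binom nj$ paths from $[n,0,0]$ to $[0,j,n-j]$ thus have the
same weight. This weight is a constant times $(-1-x)^j(j+1)!/(n+j+2)!$. Since
$\psi_j=S^j\binom nj[0,j,n-j]$, the first formula of Eq.~(\ref{con1}) follows.
The substitution $y\to-y$, $x\to-x$ gives the second with the same constant.

For the ring the three functions are $r=S/\sin\phi$, $e^+$ and $e^-$, where
$e^\pm=\e^{\pm i(\phi-\theta)}$, and $V=\sin(\phi-\theta)$. The one--body term
is $g\cos(\phi-\theta)-(a-1)r$. A variable carrying $f$ contributes
$\kappa\cot(\phi_1-\phi_2)(V_1f_2-V_2f_1)$. For $f=e^\pm$ this is
$\kappa\cos(\phi_1-\phi_2)\simeq\kappa e_1^\mp e_2^\pm$. For $f=r$ it is
\[
\frac{\kappa r_1r_2}{2S}\big[\sin(2\phi_1-\theta)+\sin(2\phi_2-\theta)\big]
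\simeq\kappa\,(e_1^++e_1^--r_1)\,r_2 .
\]
Hence
\[
(a-1+\kappa k)[k+1,j,l]
=\kappa(\eta+n-1-j)[k,j+1,l]+\kappa(\eta+n-1-l)[k,j,l+1].
\]
Iteration gives the first of the formulas
\[
[n,0,0]\propto\sum_j\binom nj\frac{[0,j,n-j]}{(\eta)_j(\eta)_{n-j}},\qquad
\Phi_p(v+\theta,\theta)=\frac{1}{(2i)^{n}}\sum_j(-1)^j\binom nj[0,j,n-j]\,E_j .
\]
The second is the expansion of the product of sines. Together they prove
Eq.~(\ref{con2}).

\section{Short--Distance Coefficients}
\label{app3}

We use the integrals of Selberg, Morris and Aomoto \cite[Ch.~4]{Log}. Over
ordered variables, the first two are
\begin{align*}
\mathcal S_p(A,B,\lambda)&=\int\prod_{j=1}^p dt_j\,t_j^{A-1}(1-t_j)^{B-1}
\prod_{i<j}|t_i-t_j|^{2\lambda}
=\prod_{j=0}^{p-1}\frac{\Gamma(A+\lambda j)\Gamma(B+\lambda j)
\Gamma(\lambda(j+1))}{\Gamma(A+B+\lambda(p+j-1))\Gamma(\lambda)},\\
\mathcal M_q(A,\kappa)&=\int\prod_{j=1}^q d\phi_j\sin^A\!\phi_j
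\prod_{i<j}|\sin(\phi_i-\phi_j)|^{2\kappa}
=\frac{\pi^q}{2^{qA+\kappa q(q-1)}}\prod_{j=0}^{q-1}
\frac{\Gamma(A+1+\kappa j)\Gamma(\kappa(j+1))}
{\Gamma(\frac A2+1+\kappa j)^2\,\Gamma(\kappa)},
\end{align*}
with $t_j\in(0,1)$ and $\phi_j\in(0,\pi)$. Aomoto's formula for the
symmetrized Selberg measure is
\[
\langle t_1\cdots t_r\rangle
=\prod_{i=1}^r\frac{A+\lambda(p-i)}{A+B+\lambda(2p-i-1)} .
\]

We first show that $\mathcal C_p$ in Eq.~(\ref{quad}) is independent of $p$.
Let $q=n-p$ and $\sigma_p=p(2\gamma+1+2\lambda p)$. Use the variables
$(1-y_j)/2$ in $J_p$ and let $\theta\to0$. Up to a factor independent of $p$,
\[
\mathcal C_p=2^{\sigma_p}\,
\frac{\mathcal S_p(\gamma+1,\gamma+2\lambda+1,2\lambda)\,
\mathcal M_q(2\gamma+2\lambda+4\lambda p,2\lambda)}
{\mathcal S_p(\alpha,\gamma+1,\lambda)\,
\mathcal S_q(\alpha+\gamma+2\lambda p,\alpha,\lambda)} .
\]
Put $\Gamma_j=\Gamma(\gamma+1+\lambda j)$. The duplication formula gives
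\begin{align*}
\frac{\Gamma(2\lambda j)}{\Gamma(\lambda j)\Gamma(\lambda j+\frac12)}
&=\frac{2^{2\lambda j-1}}{\sqrt\pi}
&&(1\le j\le p\ \mbox{ and }\ 1\le j\le q),\\
\frac{\Gamma(\gamma+\frac32+\lambda j)}{\Gamma(2\gamma+2+2\lambda j)}
&=\frac{\sqrt\pi}{2^{2\gamma+1+2\lambda j}\,\Gamma_j}&&(p\le j\le2p-1),\\
\frac{\Gamma(2\gamma+1+2\lambda j)}{\Gamma(\gamma+\frac12+\lambda j)}
&=\frac{2^{2\gamma+2\lambda j}\,\Gamma_j}{\sqrt\pi}&&(2p+1\le j\le2p+q),
\end{align*}
where we have indicated the ranges in which these ratios occur in
$\mathcal C_p$. The powers of $\pi$ cancel, and the powers of $2$ combine to
$2^{(2\lambda-1)n}$. Apart from $[\Gamma(\lambda)/\Gamma(2\lambda)]^n$, what
remains is
\[
\frac{\prod_{j=0}^{p-1}\Gamma_{2j}\Gamma_{2j+2}}{\prod_{j=0}^{2p-1}\Gamma_j}
\cdot
\frac{\prod_{j=2p+1}^{2n}\Gamma_j}{\prod_{j=p}^{n-1}\Gamma_{2j+1}^2}
=\prod_{j=0}^{n-1}\frac{\Gamma_{2j+2}}{\Gamma_{2j+1}} .
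\]
This does not depend on $p$, as claimed.

We finally prove the converse in Theorem \ref{T2}. Compare the exponents
(\ref{forders}) at $0$ for $k=1,2$, and at $\pi$ for $k=N$. They force
$2\lambda_1=2\lambda_2=a$ and $\kappa=2\lambda$. To fix $a$, rescale all
particles by $\theta$ in the probability that they all lie in $(0,\theta)$.
In both models this probability is a constant times a power of $\theta$ times
$1-W\theta^2/6+O(\theta^4)$. Write
\[
m=N-1,\qquad L=a+2\kappa m,\qquad H=N(a+1+\kappa m).
\]

For the mirror, $W_{\BC}=(a+\lambda m)\langle\sum_jt_j\rangle$ in the
$N$--variable Selberg measure with parameters $(\frac{a+1}2,1,\lambda)$.
Aomoto's formula gives
\[
W_{\BC}=\frac{H}{L+3}\Big(L-\frac{3\kappa m}{2}\Big).
\]
For the ring,
$W_{\A}=\langle L\sum_jt_j^2-4\kappa\sum_{i<j}t_it_j\rangle$ in the Selberg
measure with parameters $(a+1,1,\kappa)$. Integration by parts with the
multiplier $t_j^2(1-t_j)$ gives
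\[
(L+3)\Big\langle\sum_jt_j^2\Big\rangle=(L+2)\Big\langle\sum_jt_j\Big\rangle
-2\kappa\Big\langle\sum_{i<j}t_it_j\Big\rangle .
\]
Aomoto's formula then yields
\[
W_{\A}=\frac{H}{L+3}\Big(L-3\kappa m\,
\frac{a+1+\kappa(m-1)}{L+2-\kappa}\Big),\qquad
W_{\BC}-W_{\A}=\frac{3\kappa mH\,(a-\kappa)}{2(L+3)(L+2-\kappa)} .
\]
For $N\ge2$ the difference vanishes only if $a=\kappa$. Hence
$2\lambda_1=2\lambda_2=a=\kappa=2\lambda$.

\end{document}
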